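# Deception from the Sidelines: Tight Missingness Rates for Poisoning Causal Structure Learning Through Pure-Noise Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial missingness attacks bias causal structure learning by hiding entries of authentic data. A natural defense is to require that every variable of the causal system be fully recorded. This work determines when that defense fails. We fix a centered linear Gaussian structural causal model (SCM) and let the adversary hide entries only in $m$ further columns of independent Gaussian noise.

Hiding an $O(m^{-1/2})$ fraction of each noise column makes the data distributed exactly as a missing-at-random sample from an SCM with any desired graph and weights on the untouched variables. The noise columns appear as weak confounders. For deleting an edge of a faithful SCM, this rate is optimal among such exact simulations. Against the population Gaussian likelihood with free noise variances, the optimal rate over all missingness mechanisms is $\Theta((m\log m)^{-1/2})$. If the true and simulated SCMs must have equal noise variances, exact simulation at a vanishing rate is possible precisely when the true and target graphs share a topological order.

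## 1 Introduction and Threat Model

Koyuncu, Gittens, Yener and Yung [1] introduced *adversarial missingness* (AM). A data provider who cannot alter signed records withholds some entries, so that a modeler learns the wrong causal graph. Their most economical attacks are localized: to delete an edge into a node, they mask that node and its parents. They ask how the missingness rate trades off against success, and how a modeler can defend itself.

The form of these attacks suggests a defense. The modeler can refuse any gap in the variables that matter, and tolerate a small fraction of gaps in each remaining column.

We study this defense in a setting that appears very favorable to it. Each record consists of $k$ *protected* variables $X$, which make up the entire causal system and are never hidden, and $m$ *bystanders* $Z$. The bystanders are independent of $X$ and of each other. The adversary knows the true SCM and reads each record, but may hide only bystanders. The modeler does not know that the bystanders are irrelevant, and fits an SCM to all $k+m$ columns.

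The adversary cannot change the distribution of $X$. It can, however, change the apparent distribution of $X$ given $Z$. Each bystander is made to look like a very weak common cause, and together they explain away strong edges.

**Contributions.** This work establishes the following.

(i) A sequential rejection sampler plants any graph and weights on the protected variables of a linear Gaussian SCM, while hiding an $O(m^{-1/2})$ fraction of each bystander (Section 4).

(ii) Under the equal-variance assumption used in the simulations of [1], exact attacks of vanishing rate can rewrite every edge weight within the true causal order, but cannot contradict that order (Section 4).

(iii) A lower bound holds for every mechanism and every global maximizer of the unrestricted Gaussian likelihood, however ill-conditioned. With a matching attack and a second lower bound, it gives the optimal rates for deleting an edge (Section 5).

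(iv) For discrete systems with full support and coin-flip bystanders, one hidden coin per record suffices to explain away all edges (Section 6).

**Notation.** A record is $W=(X,Z)$. The random set $M\subseteq[m]$ indexes the hidden bystanders, and $S$ is the set of all observed coordinates. For a matrix $\Theta$, the principal submatrix on $S$ is $\Theta_S$. The identity matrix is $\mathrm{Id}$, and $\preceq$ is the positive semidefinite order. Except in Proposition 6, the true law $\mathbb P$ has $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and, independently, $Z\sim\mathcal N(0,\mathrm{Id})$. All Gaussian models are centered and nondegenerate. In asymptotic statements, the true and target SCMs on $X$ are fixed and $m\to\infty$.

## 2 Background

A linear Gaussian SCM has the form $X=B^\top X+N$, where $B$ is the weight matrix of a DAG and $N\sim\mathcal N(0,D)$ with $D$ diagonal. We use two identifiability results.

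- If a distribution is Markov and faithful to a DAG, then every DAG with the fewest edges to which it is Markov is Markov equivalent to that DAG [4].
- Within the class of linear Gaussian SCMs with equal noise variances, the distribution determines the DAG and its weights [5].

A mechanism is *missing at random* (MAR) if the probability of each mask depends only on the entries that the mask reveals. Data that are not MAR generally admit some MAR explanation [6]. The task here is to make that explanation a prescribed SCM while hiding little.

AM attacks on structure learning were developed in [1, 2]. Their authors later attacked regression and treatment effect estimation by bi-level optimization, and evaluated the attacks empirically [3]. Without an adversary, auxiliary variables are known to be able to increase missing-data bias [7]. Incomplete auxiliary variables are studied in [8].

The closest theory concerns adversaries with a budget for each coordinate. At rate $\eta$ in dimension $d$, mean estimation incurs error $\Omega(\eta\sqrt d)$ [9], and nontrivial linear regression becomes impossible once $\eta\gtrsim d^{-1/2}$ [10]. Caramanis, Kalavasis and Kouridakis [11] use coordinatewise masking to prove sample complexity lower bounds under realizable contamination. The accumulation of small coordinatewise biases at the scale $d^{-1/2}$ is therefore known.

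Those constructions give pairs of masked models that are hard to tell apart. Our exact attacks make the false model a prescribed Gaussian SCM under an honest MAR mask. Our main lower bound concerns the ordinary, non-robust likelihood, whose threshold turns out to be of smaller order than $d^{-1/2}$.

Several tools are borrowed. The MAR mechanisms that we simulate are of the sequential type of Robins and Gill [12]. Explaining dependence by a common cause of small mutual information is due to Wyner [13]. Theorem 2 uses the feedback code of Schalkwijk and Kailath [14]. Theorem 4 uses an entropy bound on selection bias, as in [15]. Proposition 6 uses syndrome embedding from steganography [16].

## 3 Formulation of Bystander Attacks

A mechanism is a conditional law of $M$ given $W$, applied independently to each record. Its *column rate* is
$$\gamma=\max_{j\le m}\mathbb P(j\in M).$$
This is an upper bound on the average missingness rate used in [1].

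**Objective of the modeler.** As in [1], the modeler treats the mask as ignorable and maximizes the population likelihood of what it sees:
$$J(\Theta)=\mathbb E\log \mathcal N(W_S;0,\Theta_S).\tag{1}$$
Unless stated otherwise, the noise variances are free, so $\Theta$ ranges over all positive definite matrices.

**Exact attacks.** A mechanism *simulates* a law $\mathbb Q$ if $(M,W_S)$ has the same distribution as under some MAR mechanism applied to $\mathbb Q$. We then call the attack *exact*. At every sample size, every algorithm behaves as it would on honest MAR data from $\mathbb Q$.

If the simulated law is $\mathcal N(0,\Theta)$, then $\Theta$ maximizes (1). Indeed, $J(\Theta)-J(\Theta')$ is the KL-divergence between the observed-data laws that the MAR mechanism produces from $\Theta$ and from $\Theta'$. The maximizer is unique if $\mathbb P(M=\emptyset)>0$, because Gaussian densities that agree on a set of positive measure are equal.

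An exact attack must preserve the marginal law of the columns that it never masks. The localized sampling lemma in the arXiv version of [1] needs this as an additional hypothesis, since its conclusion implies it. We do not use that lemma.

**Goals of the adversary.** The ambitious goal is to plant a target SCM $(B,D)$ with DAG $\mathcal G_\alpha$ and covariance $\Sigma_\alpha$. This means making the modeler fit
$$X=B^\top X+AZ+N,\qquad N\sim\mathcal N(0,D)\text{ independent of }Z,\tag{2}$$
with $A$ small entrywise. We will require $\Sigma_\alpha\prec\Sigma$. This restricts neither the graph nor the weights, since $D$ can be scaled down.

The modest goal is to delete one edge, with endpoints labeled $X_1,X_2$. A law *loses the edge* if it is Markov to some DAG on all $k+m$ variables in which $X_1$ and $X_2$ are not adjacent. The strength of the edge is
$$\rho=\min_{I\subseteq\{3,\dots,k\}}|\operatorname{corr}_{\mathbb P}(X_1,X_2\mid X_I)|,$$
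which is positive when the true SCM is faithful. Our Gaussian attacks achieve the ambitious goal, while the lower bounds in Section 5 rule out even the modest one.

## 4 Bystander Attacks via Sequential Rejection Sampling

The samplers of [1] accept or reject a block of variables at once, and pay for the largest density ratio on that block. We decide one bystander at a time, conditioning only on entries already revealed.

For $j=1,\dots,m$, let $O$ be the set of bystanders kept so far. Let $\mathcal N(\mu,s^2)$ be the law of $Z_j$ given $(X,Z_O)$ under the target $\mathbb Q$. Keep $Z_j$ with probability
$$\pi_j\,\frac{\mathcal N(Z_j;\mu,s^2)}{\mathcal N(Z_j;0,1)},\qquad \pi_j=s\exp\Big(-\frac{\mu^2}{2(1-s^2)}\Big).\tag{3}$$

**Lemma 1 (Sequential Rejection Sampling).** *Let $\mathbb Q$ be a Gaussian law under which $X\sim\mathcal N(0,\Sigma)$ and $v_j:=\operatorname{Var}_{\mathbb Q}(Z_j)<1$ for all $j$. Put $s_j^2=\operatorname{Var}_{\mathbb Q}(Z_j\mid X,Z_{<j})$. Then (3) simulates $\mathbb Q$, has $\mathbb P(M=\emptyset)>0$, and satisfies*
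$$\mathbb P(j\notin M)\ge s_j\exp\Big(-\frac{v_j-s_j^2}{2(1-v_j)}\Big).$$

The proofs for this section are in Appendix A. Spreading the required confounding evenly over the bystanders gives the first attack.

**Theorem 1 (Arbitrary Targets).** *Let $\Sigma_\alpha\prec\Sigma$, let $L=\log(\det\Sigma/\det\Sigma_\alpha)$, and let $m\ge k^2+2$. There is a mechanism with*
$$\gamma\le\sqrt{\frac{L}{m-k}}$$
*that simulates an SCM $\mathbb Q$ of the form (2) with independent Gaussian bystanders. Moreover:*

*(a) The entries of $A$ are $O(m^{-1/2})$, and $D_{\rm KL}(\mathbb P\|\mathbb Q)=O(1)$.*

*(b) If the target is faithful to $\mathcal G_\alpha$, then every DAG with the fewest edges to which $\mathbb Q$ is Markov induces on $X$ a DAG Markov equivalent to $\mathcal G_\alpha$.*

By (b), a preference for the sparsest graph does not help the modeler. An auditor who checks the distribution of the protected variables finds it exactly right. The divergence on all variables does not tend to zero, so an auditor with clean complete records can detect the attack.

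The simulations of [1] assume equal noise variances and discard small fitted weights. The SCM of Theorem 1 need not have equal variances. The next result identifies what that assumption protects.

**Theorem 2 (Equal Variances).** *Let the true SCM have DAG $\mathcal G_p$ and unit noise variances, and let $B$ be any weight matrix with DAG $\mathcal G_\alpha$.*

*(a) Suppose $\mathcal G_p\cup\mathcal G_\alpha$ is acyclic. For large $m$, a mechanism with $\gamma=O(\sqrt{\log m/m})$ simulates an equal-variance linear Gaussian SCM whose weights among the protected variables are exactly $B$. All its other weights are $O((\log m/m)^{1/4})$.*

*(b) Suppose $\mathcal G_p\cup\mathcal G_\alpha$ has a directed cycle. There is $c>0$, independent of $m$, such that simulating any equal-variance linear Gaussian SCM whose DAG contains $\mathcal G_\alpha$ requires $\gamma\ge c$.*

In case (a), consider a modeler who maximizes (1) over equal-variance SCMs. Suppose it then applies a fixed positive threshold smaller than the nonzero $|B_{li}|$. By [5], for large $m$ it returns exactly $\mathcal G_\alpha$, with every bystander isolated. In this construction the bystanders act as mediators that carry the deleted effects.

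## 5 Optimal Missingness Rates

An adversary who only needs to defeat the objective (1) can hide less. It trims one tail of each bystander, and chooses the tail according to $X$. The proofs for this section are in Appendix B.

**Theorem 3 (Trimming).** *Let $\Sigma_\alpha\prec\Sigma$. For large $m$, there is a mechanism with $\gamma=O((m\log m)^{-1/2})$ for which (1) has a unique maximizer, and this maximizer has the form (2). The entries of $A$ are $O(m^{-1/2})$, the fitted bystanders may be correlated, and the mask is independent of $X$.*

The next result shows that nothing substantially cheaper works. The difficulty is that (1) is not concave and the mask may depend arbitrarily on the record. A nearly singular fit could also impute very large values for the few hidden entries. The proof excludes this using only the optimality of the fit.

**Theorem 4 (Certificate for the Likelihood Modeler).** *Consider any mechanism with column rate at most $\gamma\in(0,1]$, and suppose $\varepsilon:=m\gamma^2\log(e/\gamma)\le10^{-6}$. Every global maximizer $\Theta$ of (1) satisfies, for every $T\subseteq[m]$,*
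$$(1-\zeta)\,\Sigma\preceq\operatorname{Cov}_\Theta(X\mid Z_T)\preceq\Sigma,\tag{4}$$
*where $\zeta=24000\,\varepsilon\log(e/\varepsilon)$.*

The constants are not optimized, and they do not depend on $k$ or $\Sigma$.

Let $\gamma_{\rm lik}$ be the infimum of the column rates at which some maximizer of (1) loses the edge. Let $\gamma_{\rm ex}$ be the infimum of the column rates at which a Gaussian law that loses the edge can be simulated.

**Theorem 5 (The Price of an Edge).** *If $\rho>0$, then*
$$\gamma_{\rm lik}\asymp\frac1{\sqrt{m\log m}}\qquad(m\to\infty),$$
*and for every $m\ge k^2+2$,*
$$\frac1{32}\sqrt{\frac\rho m}\le\gamma_{\rm ex}\le\sqrt{\frac1{m-k}\log\frac{1+\rho}{1-\rho}}.$$

For $\rho\le0.9$, say, this determines $\gamma_{\rm ex}\asymp\sqrt{\rho/m}$ up to absolute constants. For a fixed edge, exactness costs a factor of order $\sqrt{\log m}$.

## 6 Examples

**Gaussian SCM, I.** The first experiment of [1] has $X_2=-0.9X_1+N_2$ and $X_3=-0.8X_1+N_3$, with unit noise variances. Its learned attack deletes the edge $1\to2$ by hiding 40% of the two endpoint columns.

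This edge has $\rho\approx0.575$. With $m=1000$ bystanders, Theorem 5 gives an exact attack that hides less than 3.7% of each bystander and nothing else. It hides more entries in total, but none of them belongs to the causal system.

**Discrete SCMs.** The square root in Theorem 5 reflects the linear Gaussian model class. Arbitrary structural equations allow a much smaller rate.

**Proposition 6 (One Coin per Record).** *Let $X$ have full support on a finite product alphabet, and let the bystanders be independent fair coins. Suppose $r\ge1$ is an integer with $2^{-r}\le\min_x\mathbb P(X=x)$, and $m\ge2^r$.*

*There is a mechanism that hides at most one coin per record, has $\gamma\le2/m$, and simulates an SCM in which the coins are independent roots and no two protected variables are adjacent.*

*Conversely, simulating any such SCM requires $\gamma\ge d_0/(2m)$, where $d_0$ is the total variation distance from the law of $X$ to the set of product laws.*

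The proof is in Appendix C. The simulated SCM uses parities of the coins and is not claimed to be faithful.

## 7 Conclusion

Complete records of a causal system do not protect its learned graph when the modeler also fits many incomplete columns. For independent Gaussian bystanders, the tolerable column rate is of order $(m\log m)^{-1/2}$ for the population likelihood with free variances, and of order $m^{-1/2}$ against exact Gaussian simulation.

Three questions are left open:

1. Is the factor $\sqrt{\log m}$ between Theorem 2(a) and the lower bound on $\gamma_{\rm ex}$ necessary?
2. Does Theorem 2(b) extend to inexact attacks on the equal-variance likelihood?
3. What are the rates for dependent bystanders, or for penalized modelers with few samples?

## Appendix A: Proofs for Sequential Rejection Sampling

### Proof of Lemma 1

Conditioning reduces Gaussian variances, so $s_j^2\le s^2\le v_j<1$. Completing the square gives $\max_z\mathcal N(z;\mu,s^2)/\mathcal N(z;0,1)=1/\pi_j$. Hence (3) is a probability.

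The true $Z_j$ is standard normal and independent of everything before step $j$. Given the past, it is therefore kept with probability $\pi_j$, and a kept value has density $\mathcal N(\cdot\,;\mu,s^2)$. By the chain rule, the observed record has density
$$q(w_S)\prod_{j\notin M}\pi_j\prod_{j\in M}(1-\pi_j),$$
where $q$ denotes the marginal density under $\mathbb Q$.

The same density results from drawing $W\sim\mathbb Q$ and keeping each $Z_j$ in turn with probability $\pi_j$. This second mechanism is MAR, since $\pi_j$ depends only on entries already kept. Every $\pi_j$ is positive, so $\mathbb P(M=\emptyset)>0$.

We compute the rate in the second experiment. There $\mu=\mathbb E[Z_j\mid O,X,Z_O]$, and $O$ is independent of $Z_j$ given $(X,Z_{<j})$. Thus $\mu$ is a conditional expectation of $\mathbb E[Z_j\mid X,Z_{<j}]$, which gives $\mathbb E\mu^2\le v_j-s_j^2$. Since $\pi_j\ge s_j\exp(-\mu^2/(2(1-v_j)))$, Jensen's inequality finishes the proof. ∎

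### Proof of Theorem 1

*Construction.* Choose $R$ with
$$\Sigma=RR^\top,\qquad\Sigma_\alpha=R\operatorname{diag}(e^{-L_1},\dots,e^{-L_k})R^\top.\tag{5}$$
Then $L_i>0$ and $\sum_iL_i=L$. Put $a=L/(m-k)$. Since $\sum_i\lceil L_i/a\rceil\le m$, there are integers $n_i\ge L_i/a$ with sum $m$.

Pass from $\Sigma_0=\Sigma$ to $\Sigma_m=\Sigma_\alpha$ in $m$ steps, of which $n_i$ multiply the $i$th diagonal factor by $e^{-L_i/n_i}$. Each step satisfies
$$\Sigma_{j-1}-\Sigma_j=c_jc_j^\top,\qquad|c_j|^2\le a\|\Sigma\|,\qquad\det\Sigma_j\ge e^{-a}\det\Sigma_{j-1}.$$

Let $v=1/(1+\sqrt a)$. Under $\mathbb Q$, take independent $Z_j\sim\mathcal N(0,v)$ and $X'\sim\mathcal N(0,\Sigma_\alpha)$, and set
$$X=v^{-1/2}CZ+X',\qquad C=[c_1,\dots,c_m].$$
Then $\operatorname{Cov}X=\Sigma$, and (2) holds with $A=v^{-1/2}(\mathrm{Id}-B^\top)C$.

*Rate.* We have $\operatorname{Cov}(X\mid Z_{\le j})=\Sigma_j$. Factoring the determinant of $\operatorname{Cov}((X,Z_j)\mid Z_{<j})$ in the two possible orders gives $s_j^2=v\det\Sigma_j/\det\Sigma_{j-1}\ge ve^{-a}$. By Lemma 1,
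$$-\log\mathbb P(j\notin M)\le\tfrac12\log(1+\sqrt a)+\tfrac a2+\tfrac{\sqrt a}2<\sqrt a+\tfrac a2.$$
Since $e^{-x-x^2/2}\ge1-x$ for $x\ge0$, we get $\gamma<\sqrt a$.

*Part (a).* The bound on $|c_j|$ gives the claim about $A$. The chain rule gives
$$D_{\rm KL}(\mathbb P\|\mathbb Q)=\tfrac m2\big(\sqrt a-\log(1+\sqrt a)\big)+D_{\rm KL}\big(\mathcal N(0,\Sigma)\|\mathcal N(0,\Sigma_\alpha)\big)+\tfrac1{2v}\operatorname{tr}\big(\Sigma_\alpha^{-1}(\Sigma-\Sigma_\alpha)\big).$$
The first term is at most $ma/4$, so the sum is $O(1)$.

*Part (b).* The rate bound is strict, and the estimate in Lemma 1 is continuous in $C$. All conclusions so far therefore survive a small perturbation of $C$ within
$$\mathcal C=\{C:CC^\top=\Sigma-\Sigma_\alpha\}.$$
This is an invertible linear image of a Stiefel manifold. It is real analytic, and it is connected because $m>k$.

For $I\subseteq[k]$ and $T\subseteq[m]$, put $V=\Sigma-\sum_{t\in T}c_tc_t^\top\succeq\Sigma_\alpha$. For $i\notin I$ and distinct $j,l\notin T$,
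$$\operatorname{Cov}(Z_j,X_i\mid X_I,Z_T)=\sqrt v\,\big(c_{j,i}-V_{i,I}V_I^{-1}c_{j,I}\big),$$
$$\operatorname{Cov}(Z_j,Z_l\mid X_I,Z_T)=-v\,c_{j,I}^\top V_I^{-1}c_{l,I}.$$
The first is nonzero when $c_j$ is a small nonzero multiple of the $i$th basis vector. For $I\ne\emptyset$, the second is nonzero when $c_j=c_l$ is a small nonzero multiple of a basis vector indexed by $I$. Both choices extend to points of $\mathcal C$, since $m-2\ge k$.

These finitely many analytic functions are thus simultaneously nonzero on a dense subset of $\mathcal C$. We perturb $C$ into that subset.

Now let $\mathbb Q$ be Markov to some DAG, and fix a topological order. Two nonadjacent variables are independent given the remaining predecessors of the later one. By the first formula, all $km$ pairs $(X_i,Z_j)$ are adjacent.

If a protected variable precedes the last bystander, the second formula shows that this bystander is adjacent to the other $m-1$. The DAG then has at least $km+m-1>km+\binom k2$ edges, which is more than the DAG of (2).

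Hence a sparsest DAG places all bystanders first. The law of $X$ given $Z$ factorizes according to the induced graph on $X$, so $\mathcal N(0,\Sigma_\alpha)$ is Markov to that graph. The induced graph has no more edges than $\mathcal G_\alpha$. By [4], it is Markov equivalent to $\mathcal G_\alpha$. ∎

### A coupling for exact attacks

**Lemma 2.** *If a mechanism of column rate $\gamma$ simulates $\mathbb Q$, then there is a coupling of $(X,Z)\sim\mathbb P$ and $(X,Y)\sim\mathbb Q$ with $\Pr(Y_j\ne Z_j)\le\gamma$ for all $j$.*

*Proof.* Draw the observed record. Complete it once from its conditional law in the true experiment, and once from its conditional law in the simulated experiment. The completions agree outside $M$. ∎

### Proof of Theorem 2

*Part (a): construction.* Number the protected variables in a common topological order, and let $B^p$ be the true weight matrix. Put $\delta=\sqrt{\log m/m}$ and $\sigma^2=1-\delta$. All noise variables of $\mathbb Q$ will be independent $\mathcal N(0,\sigma^2)$.

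Place a block of $n=\lfloor m/k\rfloor$ bystanders immediately before each $X_i$. Any leftover bystanders are isolated and come last.

Suppose the variables before block $i$ have been constructed, and that $X_{<i}$ has its true law. The block will transmit
$$F=\sum_{l<i}(B^p_{li}-B_{li})X_l.$$
The standard deviation $t$ of $F$ does not depend on $m$. Denote the bystanders of this block by $Z_1,\dots,Z_n$, and their noise variables by $N_1,\dots,N_n$.

If $t>0$, define $g>0$ by $(1+g^2/\sigma^2)^n=1+t^2/\delta$, so that $g=O(\delta)$. Put
$$v=\sigma^2+g^2,\qquad\vartheta=\sigma^2/v,\qquad e_j=t\vartheta^{j/2},\qquad\omega=\vartheta^n=\frac\delta{\delta+t^2}.$$
Starting from $E_0=F$, set
$$Z_j=\frac g{e_{j-1}}E_{j-1}+N_j,\qquad E_j=E_{j-1}-\frac{ge_{j-1}}vZ_j.$$
Here $E_{j-1}$ abbreviates a linear combination of earlier variables, so the first equation is a linear structural equation.

Substitution gives $E_j=\vartheta E_{j-1}-(ge_{j-1}/v)N_j$. By induction, $\operatorname{Var}E_j=e_j^2$ and $\operatorname{Var}Z_j=v$. Define
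$$\tilde F=\sum_{j=1}^n\frac{ge_{j-1}}{v(1-\omega)}Z_j=\frac{F-E_n}{1-\omega}=F+\sum_{j=1}^n\alpha_jN_j,\qquad\alpha_j=\frac{g\,e_{j-1}\vartheta^{n-j}}{v(1-\omega)}.$$
The variable $E_n$ is $\omega F$ plus independent noise, and has variance $\omega t^2$. Therefore
$$\operatorname{Var}\sum_j\alpha_jN_j=\frac{\omega t^2-\omega^2t^2}{(1-\omega)^2}=\delta.$$
Also $\alpha_j=O(\delta)$, because $e_{j-1}\le t$.

If $t=0$, take $g=0$, $Z_j=N_j$, $\alpha_j=\sqrt{\delta/(n\sigma^2)}$ and $\tilde F=\sum_j\alpha_jZ_j$. The last two conclusions hold again.

In both cases, set
$$X_i=\sum_{l<i}B_{li}X_l+\tilde F+N_i'=\sum_{l<i}B^p_{li}X_l+\Big(\sum_j\alpha_jN_j+N_i'\Big).\tag{6}$$
The first expression is the structural equation, and it has the weights $B$. In the second, the bracket has variance $\delta+\sigma^2=1$ and is independent of $X_{<i}$. Thus $X_{\le i}$ has its true law, which completes the induction.

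*Part (a): weights and rate.* Weights from a bystander into $X_i$ are $O(\delta)$. Weights into a bystander vanish if $t=0$. Otherwise they are $O(g/e_n)=O(\sqrt\delta)$, since $e_n=t\sqrt\omega$ is of order $\sqrt\delta$.

To bound $s_j^2$ for a bystander in block $i$, condition on $\alpha_jN_j+N_i'$ and on every noise variable except $N_j$ and $N_i'$. By (6), these determine all of $X$. They also determine the earlier bystanders and $Z_j-N_j$. Hence $s_j^2\ge\sigma^2/(1+\alpha_j^2)$.

It follows that $s_j=1-O(\delta)$ and $v_j-s_j^2\le g^2+\alpha_j^2=O(\delta^2)$. For large $m$, we also have $1-v_j=\delta-g^2\ge\delta/2$. The same bounds hold for leftover bystanders. Lemma 1 now gives $\gamma=O(\delta)$.

*Part (b).* Let $\sigma^2$ be the noise variance of the simulated SCM, and fix a topological order of it. The restriction of this order to $X$ is topological for $\mathcal G_\alpha$, and hence not for $\mathcal G_p$.

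Let $d_i$ be the variance of $X_i$ given the earlier protected variables. It is the same in both models, and $\prod_id_i=\det\Sigma=1$. If every $d_i$ were $1$, successive regressions would give an equal-variance SCM for $\Sigma$ in this order, contradicting [5].

There are finitely many orders, so $\min_id_i\le1-c'$ for some $c'>0$ depending only on $\Sigma$. Conditioning on more variables reduces variance, so $\sigma^2\le1-c'$.

The first variable in the full order has variance $\sigma^2$. It must be a bystander, since every protected variable has variance at least $1$. By Lemma 2, $\gamma$ is at least the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$. This is bounded below in terms of $c'$. ∎

## Appendix B: Proofs of the Optimal Rates

### Proof of Theorem 3

With $R$ as in (5), let $\xi=R^{-1}X$, which is standard normal. Let $f(x)$ be $x/\tau$ clipped to $[-1,1]$. Put $f_1=\mathbb E[\xi_1f(\xi_1)]$ and $f_2=\mathbb Ef(\xi_1)^2$. Fix $\tau$ so large that
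$$f_1^2/f_2>\max_i(1-e^{-L_i}).\tag{7}$$

Let $\gamma=C_0/\sqrt{m\log m}$, with $C_0$ chosen below, and define $t>0$ by $\mathbb P(Z_1>t)=\gamma$. Split the bystanders into $k$ blocks of sizes $n_i\ge\lfloor m/k\rfloor$, and give block $i$ a parameter $\theta_i\in[0,1]$.

For each $j$ in block $i$, choose a tail, independently given $X$. With probability $(1+\theta_if(\xi_i))/2$, hide $Z_j$ if $Z_j<-t$. Otherwise hide it if $Z_j>t$.

Given $X$, the columns are treated independently, and each is hidden with probability $\gamma$. So $M$ is independent of $X$. Given $X$, a kept entry in block $i$ has mean $\mu\theta_if(\xi_i)$ and second moment $w$, where
$$\mu=\frac{\mathcal N(t;0,1)}{1-\gamma}\ge\gamma t,\qquad w=1-t\mu\le1.$$

It follows that $\mathbb E[W_SW_S^\top\mid M]=\Theta_S$ for every mask, where $\Theta=\mathbb E[WW^\top\mid M=\emptyset]\succ0$. Consequently
$$J(\Theta)-J(\Theta')=\mathbb E\,D_{\rm KL}\big(\mathcal N(0,\Theta_S)\|\mathcal N(0,\Theta'_S)\big),$$
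and $\Theta$ is the unique maximizer.

In the coordinates $(\xi,Z)$, the matrix $\Theta$ is block diagonal, because $f$ is odd. Within block $i$,
$$\operatorname{Cov}(\xi_i,Z_j)=\mu\theta_if_1,\qquad\operatorname{Cov}(Z_j,Z_l)=\mu^2\theta_i^2f_2\ \ (j\ne l),\qquad\operatorname{Var}Z_j=w.$$
The bystanders therefore explain the fraction
$$\frac{n_i\mu^2\theta_i^2f_1^2}{w+(n_i-1)\mu^2\theta_i^2f_2}$$
of the variance of $\xi_i$.

Since $t^2\sim\log m$, we have $n_i\mu^2\ge C_0^2/(2k)$ for large $m$. By (7), a sufficiently large constant $C_0$ makes the fraction exceed $1-e^{-L_i}$ at $\theta_i=1$. The fraction is zero at $\theta_i=0$, so some $\theta_i$ gives equality. Then $\operatorname{Cov}_\Theta(X\mid Z)=\Sigma_\alpha$, which yields (2).

The regression coefficient of $\xi_i$ on each $Z_j$ is at most $\mu f_1/w$. This is $O(m^{-1/2})$, since $\mu\sim\gamma t$ and $w\to1$. ∎

### Proof of Theorem 4

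Since $X$ is always observed, whitening it changes (1) only by a constant. We may therefore assume $W\sim\mathcal N(0,\mathrm{Id})$.

Put $h=m\gamma\log(e/\gamma)$, so that $\varepsilon=\gamma h$. Then $\mathbb E|M|\le h$, and subadditivity bounds the entropy of $M$ by $h$. We use two consequences of Jensen's inequality.

**(F1)** If integrable functions $F_S$ satisfy $\mathbb Ee^{F_S(W)}\le1$ for each fixed $S$, then $\mathbb EF_S(W)\le h$ for the random $S$.

To see this, let $p_S$ be the probability of the pattern $S$. Then $\mathbb E[F_S+\log p_S]\le\log\sum_Sp_S\,\mathbb Ee^{F_S(W)}\le0$.

**(F2)** If $G$ is standard normal and $\Pr(E)\le p\le1$, then $\mathbb E[G^2\mathbf 1_E]\le4p\log(e/p)$.

This follows from $\exp(\mathbb E[G^2\mid E]/4)\le\sqrt2/\Pr(E)$.

Let $\ell_S$ be the log-likelihood ratio of $\mathcal N(0,\Theta_S)$ to $\mathcal N(0,\mathrm{Id})$, evaluated at $W_S$. Optimality gives $\mathbb E\ell_S\ge0$.

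*Step 1: few eigenvalues are extreme.* Let $r_+$ and $r_-$ count the eigenvalues of $\Theta$ above $4$ and below $1/4$. For fixed $S$,
$$\mathbb Ee^{\ell_S/2}=e^{-b_S},\qquad b_S=\frac12\sum_{\lambda\in\operatorname{spec}\Theta_S}\log\frac{1+\lambda}{2\sqrt\lambda}.$$
Applying (F1) to $\ell_S/2+b_S$ gives $\mathbb Eb_S\le h$.

All terms of $b_S$ are nonnegative. Each eigenvalue outside $[1/4,4]$ contributes at least $\frac12\log\frac54>\frac19$. By Cauchy interlacing, $b_S\ge(r_\pm-|M|)/9$. Hence
$$r_+\le10h,\qquad r_-\le10h.\tag{8}$$

*Step 2: comparison with a regularized fit.* Let $K=\Theta^{-1}$. Obtain $K'$ by capping the eigenvalues of $K$ at $4$, and put $\Theta'=(K')^{-1}$. Then $\Theta'-\Theta$ is positive semidefinite of rank $r_-$. So
$$\Delta_S=\Theta_S^{-1}-(\Theta'_S)^{-1}$$
has rank at most $r_-$ and satisfies $0\preceq\Delta_S\preceq\Theta_S^{-1}$. For fixed $S$,
$$\mathbb E\exp\big(\ell_S+\tfrac14W_S^\top\Delta_SW_S\big)=\det\big(\mathrm{Id}-\tfrac12\Theta_S^{1/2}\Delta_S\Theta_S^{1/2}\big)^{-1/2}\le2^{r_-/2}.$$
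By (F1) and (8), for the random $S$,
$$\mathbb E\,W_S^\top\Delta_SW_S\le4h+2r_-\log2\le18h.\tag{9}$$

Let $\hat W=\Theta_{\cdot,S}\Theta_S^{-1}W_S$ be the record with hidden entries replaced by their conditional means under $\Theta$. It minimizes $w^\top Kw$ subject to $w_S=W_S$, and the minimum is $W_S^\top\Theta_S^{-1}W_S$. Define $\hat W'$ in the same way from $\Theta'$.

We have $(K'\hat W')_M=0$, and $\hat W-\hat W'$ is supported on $M$. Since $K\succeq K'$,
$$W_S^\top\Delta_SW_S\ge\hat W^\top K'\hat W-\hat W'^\top K'\hat W'=(\hat W-\hat W')^\top K'(\hat W-\hat W').\tag{10}$$
The vector $W-\hat W'$ is also supported on $M$, so
$$K'_M(W-\hat W')_M=(K'W)_M.\tag{11}$$
Each coordinate of $K'W$ is a centered Gaussian with variance at most $16$. By (F2), $\mathbb E|(K'W)_M|^2\le64h$.

*Step 3: imputation errors are usually small.* Let $\Pi$ project onto the eigenspaces of $\Theta$ with eigenvalue above $4$. Then $K'\succeq(\mathrm{Id}-\Pi)/4$.

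Let $E_1$ be the event $\sum_{j\in M}\Pi_{jj}\le1/2$. The sum has expectation at most $\gamma r_+\le10\varepsilon$, so $\Pr(E_1^c)\le20\varepsilon$.

On $E_1$ we have $K'_M\succeq\mathrm{Id}/8$. By (9)–(11) and the triangle inequality,
$$\big(\mathbb E|W-\hat W|^2\mathbf 1_{E_1}\big)^{1/2}\le\sqrt{8\cdot18h}+8\sqrt{64h}=76\sqrt h.\tag{12}$$

*Step 4: the stationarity equation.* The gradient of $J$ vanishes at $\Theta$. Multiplying it on both sides by $\Theta$ gives
$$\mathbb E\hat W\hat W^\top=\mathbb E\big[\Theta_{\cdot,S}\Theta_S^{-1}\Theta_{S,\cdot}\big]\preceq\Theta.\tag{13}$$
Because $X$ is always observed, the protected block of this equality says $\operatorname{Cov}_\Theta X=\mathrm{Id}$. This proves the upper bound in (4).

For the lower bound, take a unit vector $y=(a,b)$, split into protected and bystander parts. Put $G=y^\top W$ and $\eta=y^\top(W-\hat W)$. Since $\mathbb E|b_M|^2\le\gamma|b|^2$, Cauchy–Schwarz and (12) give
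$$\mathbb E|\eta|\mathbf 1_{E_1}\le76|b|\sqrt\varepsilon.$$

Let $\Lambda=\log(e/\varepsilon)$ and $E_2=E_1\cap\{G^2\le2\Lambda\}$. Then $\Pr(E_2^c)\le21\varepsilon$, and (F2) gives $\mathbb EG^2\mathbf 1_{E_2}\ge1-84\varepsilon\Lambda$. By (13),
$$y^\top\Theta y\ge\mathbb E(G-\eta)^2\mathbf 1_{E_2}\ge1-84\varepsilon\Lambda-152|b|\sqrt{2\varepsilon\Lambda}\ge1-\zeta-\tfrac12|b|^2.$$
The last step uses $152|b|\sqrt{2\varepsilon\Lambda}\le\frac12|b|^2+152^2\varepsilon\Lambda$.

The assumption $\varepsilon\le10^{-6}$ gives $\zeta\le1/2$. Hence $y^\top\Theta y\ge(1-\zeta)|a|^2$, and by homogeneity this holds for all $y$. Minimizing over $b$ supported on $T$ gives $a^\top\operatorname{Cov}_\Theta(X\mid Z_T)a\ge(1-\zeta)|a|^2$. ∎

### Proof of Theorem 5

**Lemma 3.** *If a Gaussian law loses the edge and satisfies (4) for every $T$, with some value $\zeta$, then $\zeta\ge\rho$.*

*Proof.* We may assume $\zeta<1$. For some $I$ and $T$, the variables $X_1$ and $X_2$ are independent given $(X_I,Z_T)$. Schur complements are monotone and homogeneous, so (4) passes to the covariances of $(X_1,X_2)$ after further conditioning on $X_I$.

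Rescale the two variables, with a sign change if needed, so that the true conditional covariance has unit diagonal and off-diagonal entry $\rho'\ge\rho$. The fitted conditional covariance is diagonal, so its quadratic form takes the same value at $(1,1)$ and $(1,-1)$. Thus $(1-\zeta)(1+\rho')\le1-\rho'$, and $\zeta\ge2\rho'/(1+\rho')\ge\rho$. ∎

*The likelihood modeler.* By Theorem 4 and Lemma 3, losing the edge requires $m\gamma^2\log(e/\gamma)\ge\varepsilon_0$ for some $\varepsilon_0=\varepsilon_0(\rho)>0$. This forces $\gamma=\Omega((m\log m)^{-1/2})$. Theorem 3, applied to a target without the edge, gives the matching upper bound.

*Exact attacks: upper bound.* Take $I$ attaining $\rho$. Let $U_1,U_2$ be the standardized residuals of $X_1,X_2$ on $X_I$, signed to have correlation $\rho$. Let $G=U_1+U_2+N_0$, where $N_0$ is independent Gaussian noise of variance $(1-\rho^2)/\rho$.

Then $\operatorname{Var}G=(1+\rho)^2/\rho$, so $\operatorname{Cov}(U_1,U_2\mid G)=0$. Hence $X_1$ and $X_2$ are independent given $(X_I,G)$. Moreover,
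$$\frac{\det\Sigma}{\det\operatorname{Cov}(X\mid G)}=\frac{\operatorname{Var}G}{\operatorname{Var}N_0}=\frac{1+\rho}{1-\rho}.$$

For $0<\kappa<1$, the matrix $\Sigma_\alpha=\kappa\operatorname{Cov}(X\mid G)$ satisfies $\Sigma_\alpha\prec\Sigma$. It is the covariance of an SCM without the edge, obtained by placing $X_I$ first, followed by $X_1$ and $X_2$. Apply Theorem 1 and let $\kappa\to1$.

*Exact attacks: lower bound.* We may assume $\gamma\sqrt m\le1/32$. Take the coupling of Lemma 2, and let $\Omega$ be the correlation matrix of $Y$.

For centered jointly Gaussian variables, $\mathbb E[\operatorname{sgn}U\operatorname{sgn}V]=\frac2\pi\arcsin\operatorname{corr}(U,V)$. Comparing $Y$ with $Z$ gives, for all $a\ne0$ and $j\ne l$,
$$|\operatorname{corr}(a^\top X,Y_j)|\le\pi\gamma,\qquad|\arcsin\Omega_{jl}|\le2\pi\gamma.\tag{14}$$

We claim that $\Omega\succeq\mathrm{Id}/2$. For a unit vector $b$, let $F=\sum_jb_j\operatorname{sgn}Z_j$ and $F'=\sum_jb_j\operatorname{sgn}Y_j$. Then
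$$\mathbb EF^2=1,\qquad\mathbb EF^4\le3,\qquad\mathbb E|F-F'|\le2\gamma\sqrt m\le\tfrac1{16}.$$
Let $\bar F$ be $F$ clipped to $[-1,1]$, so that $|F-\bar F|\le F^2/4$. We obtain
$$\mathbb EF'^2\ge\mathbb E(2\bar FF'-\bar F^2)\ge1-\mathbb E(F-\bar F)^2-\tfrac18\ge\tfrac{11}{16}.$$
On the other hand, (14) and $|x-\sin x|\le|x|^3/6$ give
$$\tfrac\pi2\mathbb EF'^2=\sum_{j,l}b_jb_l\arcsin\Omega_{jl}\le b^\top\Omega b+\tfrac\pi2-1+\tfrac m6(2\pi\gamma)^3.$$
Therefore $b^\top\Omega b\ge1-\frac{5\pi}{32}-0.002>\frac12$, which proves the claim.

By the claim and (14), $Y$ explains at most a fraction $2\pi^2m\gamma^2$ of the variance of any $a^\top X$. So (4) holds for every $T$ with $\zeta=2\pi^2m\gamma^2$. Lemma 3 gives $\gamma\ge\sqrt{\rho/(2\pi^2m)}\ge\frac1{32}\sqrt{\rho/m}$. ∎

## Appendix C: Proof of Proposition 6

*A common cause.* List the product alphabet in reflected Gray order, so that consecutive values differ in one coordinate. Partition $[0,1)$ into consecutive intervals of lengths $\mathbb P(X=x)$, and generate $X$ from a uniform point.

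Let $U\in\mathbb F_2^r$ be the first $r$ binary digits of that point. Then $U$ is uniform. Given $U$, the vector $X$ takes at most two values, which are consecutive in the list. At most one coordinate is then random, so the coordinates of $X$ are independent given $U$.

*The mechanism.* Label the coins by nonzero vectors $h_j\in\mathbb F_2^r$, using each such vector at least $\lfloor m/2^r\rfloor\ge m/2^{r+1}$ times. Write $H(z)=\sum_jz_jh_j$.

The adversary samples $U$ given $X$, independently of $Z$, and computes $e=U+H(Z)$. If $e=0$, it hides nothing. Otherwise it hides one uniformly chosen coin with label $e$. The vector $e$ is uniform and independent of $(X,U)$. Hence $\gamma\le2/m$, and $M$ is independent of $(X,U)$.

Let $Y$ be $Z$ with the hidden coin, if any, flipped. Given $(X,U,M)$, the vector $Y$ is uniform on $\{y:H(y)=U\}$. Thus $M$ is independent of $(X,Y)$, and the mechanism simulates the law of $(X,Y)$. Under this law, $Y$ consists of independent fair coins, and $X$ given $Y$ has the product law indexed by $U=H(Y)$.

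*The converse.* Suppose the simulated law $\mathbb Q$ makes the protected variables independent given the coins. Lemma 2 gives $\operatorname{TV}(\mathbb P,\mathbb Q)\le m\gamma$. Therefore
$$d_0\le\mathbb E_{\mathbb Q_Z}\operatorname{TV}(\mathbb P_X,\mathbb Q_{X\mid Z})=\operatorname{TV}(\mathbb P_X\otimes\mathbb Q_Z,\mathbb Q)\le\operatorname{TV}(\mathbb Q_Z,\mathbb P_Z)+\operatorname{TV}(\mathbb P,\mathbb Q)\le2m\gamma.\qquad∎$$
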